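# Exponential advantage in passive microwave signal classification with one oscillator and one qubit

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum reservoir made of one oscillator and one qubit has been used to classify weak microwave signals. This raised the question of whether such a device can outperform every conventional receiver. When the signal is an incoming classical field, the natural competitor has linear optics, delay lines, amplifiers, photon counters and feedback. In this paper we prove an exponential advantage over that competitor. For any signal power and any noise temperature, we construct two classes of signals on $n$ time bins that a fixed oscillator–qubit reservoir distinguishes in one shot, with a readout that runs and trains in polynomial time. Every adaptive linear network needs $e^{\Omega(n)}$ shots, even if it stores all shots losslessly and feeds arbitrarily many detectors, each making an arbitrary quantum measurement on $r$ modes. The reservoir stays coherent for only $r+1$ bins at a time. We also show that the largest advantage any quantum receiver can have on classical signals with $N$ photons in $n$ bins is $(n/N)^{\Theta(N)}$, once $N$ and $n/N$ exceed a constant. The results are asymptotic and use no computational assumptions.

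## Introduction

Quantum computational sensing processes a signal coherently before measuring it, so that the measurement reveals the feature of interest [2]. Senanian et al. [1] fed microwave signals into a cavity coupled to a transmon and classified them from repeated qubit and parity measurements. They suggested that a device of this kind, with an efficient input, could surpass classical systems on signals of a few photons and on signals at high temperature. They did not prove such an advantage.

Exponential advantages have since been established for sensors that use entanglement [3, 4], squeezing [4, 5] or one control qubit [6]. In those works the signal displaces a probe that the sensor prepares. The competitor is Gaussian, or is limited in its probe or its memory. A passive receiver has no probe to choose. It is handed a mixture of coherent states, and any advantage must come from how it processes them.

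Less is known in the passive setting. Joint measurements can beat local ones on weak thermal light [7]. Sabapathy and Winter [8] found mixtures of coherent states that are exponentially hard to distinguish with Gaussian measurements (see also Ref. [9]). Theirs is the closest earlier result. Its lower bound does not cover photon counting, and its quantum receiver measures all modes collectively. For receivers that count photons, there are gaps in error probability [10] and in information [11], and capacity bounds for certain adaptive decoders [12]. To our knowledge, no exponential separation in shots was known for classical signals against linear optics with photon counting and feedback, even with an unrestricted quantum receiver.

We obtain this separation against a larger class of competitors, using one oscillator and one qubit. The proof rests on an algebraic constraint. The amplitude of each outcome of a linear network is a product of functions of few variables, whereas a qubit carried between time bins creates amplitudes that are not such products.

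### Setup and protocols

**Signals.** A *shot* consists of $n$ bosonic modes, or time bins, in a coherent state $|z\rangle$ with $z=x+\xi\in\mathbb C^n$. The waveform $x$ is random, and $\xi\sim\gamma_{n_{\rm th}}$ is independent thermal noise. Here $\gamma_s$ is the centered complex Gaussian law with independent coordinates of mean square $s$, in the dimension given by the context. The *signal energy* in bin $j$ is $\mathbb E|x_j|^2$.

A *task* is a pair of waveform laws with equal priors. Repeated shots are independent samples from the same unknown class.

**Competitors.** An *$r$-mode receiver* knows the task and holds all of its shots at once. It repeats the following step any finite number of times:

- It adds coherent ancillas and applies a passive linear unitary to all modes it holds.
- It sends at most $r$ modes to a detector, which destroys them in an arbitrary quantum measurement.

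Every choice may depend on earlier outcomes, and classical computation is free. A detector may contain a quantum computer, but detectors share only classical information.

The case $r=1$ already includes homodyne detection, photon counting, Dolinar-type feedback and interferometric joint detection. It also includes quantum-limited phase-preserving amplifiers, which can be built from heterodyne detection and feedforward [13]. Some restriction on the network is necessary, since single-photon ancillas would make it a universal quantum computer [14].

**Reservoir.** Put $m=r+1$. One *run* starts with the qubit in $|g\rangle$ and treats $m$ consecutive bins as follows.

1. Swap the next bin into the oscillator.
2. Unless this is the first bin, flip the qubit if the photon number is odd, and measure the qubit.
3. Flip the qubit if the photon number is at least two, and measure the qubit.
4. Exchange $|g,1\rangle$ and $|e,0\rangle$.

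After the last bin, measure the qubit in the basis $|g\rangle\pm|e\rangle$. The run outputs $1$ if this result is $+$ and all earlier results were $g$. Otherwise it outputs $0$.

On the branch where every result is $g$, the first bin is acted on by $|g\rangle\langle0|+|e\rangle\langle1|$. Each later bin is acted on by $|g\rangle\langle g,0|+|e\rangle\langle e,1|$. A run therefore tests for the state $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$, and

$$\Pr(1\mid z)=e^{-|z|^2}|V(z)|^2,\qquad V(z)=\frac{1+z_1\cdots z_m}{\sqrt2}.\tag{1}$$

Step 2 is a parity measurement as in Ref. [1], made without resetting the qubit. Steps 3 and 4 are standard number-selective and sideband pulses. Step 1 needs a switchable input coupler [15], which the device of Ref. [1] did not have.

## Results

### Classification of signals in thermal noise

**Theorem 1.** *Fix $r\ge1$, $n_{\rm th}\ge0$ and $\bar E>0$. There are constants $c,\varepsilon_0>0$ such that, for all large $n$, some task on $n$ bins with signal energy at most $\bar E$ per bin has the following properties.*

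*(i) A polynomial-time readout of the reservoir's output bits classifies one shot with error at most $e^{-cn}$. This remains true if each run's outcome probabilities differ from Eq. (1) by at most $\varepsilon_0$ on every input.*

*(ii) Every $r$-mode receiver given $S$ shots succeeds with probability at most $\frac12+Se^{-cn}$.*

*(iii) The readout need not be told the labelling rule. It can be trained on $T$ labelled shots in time ${\rm poly}(n,T)$, with expected error at most ${\rm poly}(n)/T+(T+1)e^{-cn}$.*

The control sequence depends only on $r$. The signal may lie arbitrarily far below both the vacuum noise and the thermal noise, and the tolerance $\varepsilon_0$ does not shrink with $n$.

The form of the exponent is optimal, because single-mode detectors can solve any such task with $e^{O(n)}$ shots (Appendix D). An $(r+1)$-mode detector can perform a run, so the theorem also separates $r$-mode from $(r+1)$-mode receivers exponentially, for every $r$ and at every temperature.

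The proof has three stages. First, the zero set of $V$ contains no complex line, and this gives a small information gap in one run. Second, a code of constant length turns that gap into a one-sided bound on every outcome of every competitor. Third, an error-correcting code and a hash function turn the one-sided bound into an exponential separation.

### Classification of few-photon signals

Theorem 1 bounds the energy per bin. We can also bound the energy of the whole shot.

**Theorem 2.** *Fix $r\ge1$ and let $n_{\rm th}=0$. There is a constant $N_0$ such that the following hold whenever $N_0\le N\le n/N_0$.*

*(i) Some task with mean total photon number at most $N$ is solved in one shot, with error at most $1/100$, by an unrestricted quantum measurement. Every $r$-mode receiver given $S$ shots of this task succeeds with probability at most $\frac12+S(N/n)^{N/20}$.*

*(ii) Every task with mean total photon number at most $N$ that has one-shot quantum error at most $1/100$ is solved to the same error by a $1$-mode receiver with $(n/N)^{O(N)}$ shots.*

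A fixed number of photons thus supports an advantage that grows without bound with the number of bins. The degree of this polynomial growth is proportional to the photon number.

## Discussion

Theorem 1 proves the kind of advantage anticipated in Ref. [1]. Both sides receive the same photons, and the competitor has perfect detectors and unlimited linear memory. It lacks only nonlinear coherent processing across $r+1$ modes. Thermal noise affects the exponent we obtain, but no finite temperature removes the advantage.

The result has several limitations. We have not estimated $c$ or $\varepsilon_0$, and we expect the values from this proof to be very small. The tasks are engineered. The readout is a decoder followed by a linear layer over $\mathbb F_2$, whereas Ref. [1] used a real linear layer on low-order moments. Theorem 2 does not bound the size of the quantum receiver. Finding a natural modulation format with a useful exponent remains open.

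## Methods

Throughout, $r$ is fixed, and $L[\pi]$ denotes $\int L\,d\pi$.

### Factorized measurements

We use the holomorphic representation of bosonic states (see, e.g., Ref. [16]). Call an entire function $F$ on $\mathbb C^n$ *factorized* if it is a finite product

$$F(z)=\prod_jF_j(A_jz),$$

where each $A_j:\mathbb C^n\to\mathbb C^r$ is linear and each $F_j$ is entire with $|F_j(w)|\le C_je^{C_j|w|^2}$. The number of factors and the constants $C_j$ are unrestricted.

We call $L_F(z)=e^{-|z|^2}|F(z)|^2$ a *factorized likelihood*. A *factorized measurement* is a measurable family $(L_y)$ of these with $\int L_y(z)\,d\lambda(y)=1$ for all $z$. Both notions are preserved when some coordinates of $z$ are fixed.

The reproducing-kernel inequality for Gaussian weights gives, for any entire $F$ and $s>0$,

$$L_F(z)\le(1+s)^n\,L_F[\gamma_s]\,e^{|z|^2/s}.\tag{2}$$

**Lemma 1.** *Suppose every factorized measurement on one shot separates the two classes by total variation distance at most $\Delta$. Then every $r$-mode receiver with $S$ shots succeeds with probability at most $(1+S\Delta)/2$.*

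*Proof.* Let $M$ be a detector's POVM and let $\varrho$ be a full-rank thermal state. The Radon–Nikodym theorem gives $\varrho^{1/2}M(dy)\varrho^{1/2}=\tau_y\,\lambda(dy)$ with density operators $\tau_y$. Hence

$$\langle w|M(dy)|w\rangle=\sum_i\big|\langle i|\tau_y^{1/2}\varrho^{-1/2}|w\rangle\big|^2\lambda(dy).$$

Each term has the form $e^{-|w|^2}|F_j(w)|^2$ with the required growth. We reveal $i$ to the receiver and also measure all leftover modes, which can only help it.

Given the earlier outcomes, the modes still held are in a coherent state whose amplitude is affine in the input $z$. The $j$th detector therefore sees some $|A_jz+c_j\rangle$. Energy conservation gives $\sum_j|A_jz+c_j|^2=|z|^2+\text{const}$ along each record. So the receiver is a factorized measurement on all $S$ shots.

Now change the class of one shot at a time. Conditioned on the amplitudes of the other shots, the receiver is a factorized measurement on the changed shot, as in the conditioning argument of Ref. [17]. Each change moves the law of the record by at most $\Delta$. ∎

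The same proof covers fully Gaussian protocols with unlimited squeezing and entanglement. Their amplitudes are exponentials of quadratic polynomials, which are factorized.

We need two further lemmas. The first shows that factorized likelihoods have short approximate descriptions, however many detectors are used. It allows union bounds over outcomes, as in random constructions of hiding states [18]. Put $B=\{z\in\mathbb C^n:|z|\le n^2\}$.

**Lemma 2** (Appendix A). *There is a constant $a$ such that, for all large $n$, there are sets $\mathcal G$ and $\mathcal M$, each of at most $\exp(n^a)$ measurable functions, with the following properties. Members of $\mathcal G$ are bounded, nonnegative and zero outside $B$. Members of $\mathcal M$ have modulus at most $1$ on $B$, and $1\in\mathcal M$. For every factorized likelihood with $L(z)\le e^{|z|^2}$, there are $G\in\mathcal G$ and a real function $h$ such that*

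$$|L-Gh|\le e^{-n^2}\ \text{ on }B,\qquad h=1+\sum_{M\in\mathcal M}c_MM,\qquad\sum_M|c_M|\le\frac1n.$$

**Lemma 3** (Appendices B and C). *For any $\bar E,\varepsilon>0$ and $n_{\rm th}\ge0$, there are an integer $\ell$ and two laws $\pi_0,\pi_1$ of $x+\xi$ on $m\ell$ bins, with Gaussian tails and signal energy at most $\bar E$ per bin, such that:*

*(a) a test on the reservoir's $\ell$ output bits identifies the law with error at most $\varepsilon$ under either law;*

*(b) $L[\pi_0]\le2L[\pi_1]$ for every factorized likelihood $L$.*

Part (b) says that no outcome of a competitor, however rare, is strong evidence for $\pi_0$.

### Signal encoding and the readout

We now prove Theorem 1. We use the following fact [19]. For some $\delta>0$, there are binary linear codes $\mathcal C\subset\{0,1\}^k$ of rate at least $0.99$, with polynomial-time encoding and polynomial-time correction of $\delta k$ errors, for a sequence of lengths $k$ with bounded ratios.

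Apply Lemma 3 with $\varepsilon=\delta/4$. It suffices to treat $n=m\ell k$. Other lengths are reached by padding with signal-free bins, conditioning on their amplitudes, and decreasing $c$.

**The task.** For $u\in\{0,1\}^k$, put $\pi_u=\pi_{u_1}\otimes\cdots\otimes\pi_{u_k}$. Let $q$ be the least even integer above $2n^a+n$. Identify $\{0,1\}^k$ with $\mathbb F_{2^k}$, draw a uniformly random polynomial $P$ of degree less than $q$, and set

$$\sigma(u)=(-1)^{{\rm Tr}\,P(u)}.$$

These signs are uniform and $q$-wise independent. A shot of class $\pm$ is drawn from $\pi_u$, where $u$ is uniform among the codewords with $\sigma(u)=\pm1$.

**Proof of (ii).** Let $\mathcal C'$ be the set of codewords with at least $k/3$ zeros. At most $2^{0.92k}$ binary words have fewer zeros, so $\mathcal C'$ omits at most a fraction $2^{-0.07k}$ of $\mathcal C$.

Let $L$ be a factorized likelihood and put $\Sigma(L)=\sum_{u\in\{0,1\}^k}L[\pi_u]$. Apply Lemma 3(b) with the other coordinates fixed, and then integrate over them. This shows that changing a zero of $u$ to a one decreases $L[\pi_u]$ by at most a factor of two. Summing over all subsets of the zeros gives $\Sigma(L)\ge(3/2)^{k/3}L[\pi_u]$ for $u\in\mathcal C'$. Therefore

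$$\Big(\sum_{u\in\mathcal C'}L[\pi_u]^2\Big)^{1/2}\le2^{-0.095k}\,\Sigma(L).\tag{3}$$

For any complex numbers $b_u$, the $q$th moment of $|\sum\sigma(u)b_u|$ is the same as for independent signs, and so is at most $(\sqrt q\,\|b\|_2)^q$. Use Markov's inequality and a union bound. With probability at least $1-e^{-n}$, all $G\in\mathcal G$ and $M\in\mathcal M$ satisfy

$$\Big|\sum_{u\in\mathcal C'}\sigma(u)\,(GM)[\pi_u]\Big|\le e\sqrt q\,\Big(\sum_{u\in\mathcal C'}G[\pi_u]^2\Big)^{1/2}.\tag{4}$$

Fix such a $P$. Suppose $L\le e^{|z|^2}$, and take $G,h$ from Lemma 2. Then $G\le2(L+e^{-n^2})$, and the coefficients of $h$ have total modulus at most $2$. Equations (3) and (4) give

$$\Big|\sum_{u\in\mathcal C'}\sigma(u)\,(L1_B)[\pi_u]\Big|\le12\sqrt q\,\big(2^{-0.095k}\Sigma(L)+2^ke^{-n^2}\big).\tag{5}$$

Now take any factorized measurement, and put $w_y=2^nL_y[\gamma_1]$. By Eq. (2), we may apply Eq. (5) to $L_y/w_y$. Normalization gives $\int w_y\,d\lambda=2^n$ and $\int\Sigma(L_y)\,d\lambda=2^k$. Gaussian tails give $\pi_u(B^c)\le e^{-n}$ for large $n$. Hence

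$$\begin{aligned}\Delta_0&:=\int\Big|\frac1{|\mathcal C|}\sum_{u\in\mathcal C}\sigma(u)L_y[\pi_u]\Big|\,d\lambda(y)\\&\le2^{-0.07k}+e^{-n}+12\sqrt q\,2^{0.01k}\big(2^{-0.095k}+2^ne^{-n^2}\big)\le2^{-0.06k}\end{aligned}$$

for large $k$.

The mean $\beta$ of $\sigma$ on $\mathcal C$ satisfies $|\beta|\le\Delta_0$, as one sees by removing the absolute value. The two classes weight the codewords by $(1\pm\sigma)/(1\pm\beta)$. The total variation distance between their outcome laws is thus at most $(\Delta_0+|\beta|)/(1-\beta^2)\le3\Delta_0$. Lemma 1 gives (ii).

**Proof of (i).** Put $\varepsilon_0=\delta/(4\ell)$. The readout applies the test of Lemma 3(a) to each group of $\ell$ output bits. Given $u$, the $k$ results are independent, and each is wrong with probability at most $\varepsilon+\ell\varepsilon_0=\delta/2$. By Hoeffding's inequality, the decoder recovers $u$ except with probability $e^{-\delta^2k/2}$. The readout then evaluates $\sigma(u)$.

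**Proof of (iii).** The label ${\rm Tr}\,P(u)$ is an $\mathbb F_2$-linear function of the $qk$ bits of the feature vector $(1,u,\dots,u^{q-1})$. Decode the training shots and fit such a function by Gaussian elimination.

If the training and test shots are all decoded correctly, the prediction is right whenever the test feature lies in the span of the training features. Among any $T+1$ feature vectors, at most $qk$ lie outside the span of the others. By exchangeability, the expected error is at most $qk/(T+1)+(T+1)e^{-cn}$. ∎

## Appendix A. Approximation of factorized likelihoods

We prove Lemma 2. Put $\rho=n^2$, and let $C$ denote constants depending at most on $r$. Write $L=L_F$, so that $|F(z)|\le e^{|z|^2}$. We show that all but polynomially many factors of $F$ merge into the exponential of a cubic polynomial and a small remainder.

**Centering.** We include $0$ in $\mathcal G$ and may assume $F\ne0$. Let $z_0$ maximize $|F(z)|e^{-2|z|^2}$. The maximum is at most $e^{-|z_0|^2}$. If $|z_0|>2\rho$, then $|F|\le e^{-2\rho^2}$ on $B$, and $G=0$ works. Otherwise, put

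$$\Phi(w)=\frac{F(z_0+w)}{F(z_0)}\,e^{-4\bar z_0\cdot w}.$$

Then $\Phi(0)=1$ and $|\Phi(w)|\le e^{2|w|^2}$. Also $\Phi=\prod_j\phi_j$, where each $\phi_j$ has order at most two, depends on $r$ linear forms, and satisfies $\phi_j(0)=1$. Near the origin, expand $\log\phi_j=\sum_{d\ge1}g_{j,d}$ in homogeneous polynomials.

**Zeros on lines.** For $u\in\mathbb C^n$, put $Z_j(u)=\sum_\zeta|\zeta|^{-3}$, summed over the zeros of $t\mapsto\phi_j(tu)$ with multiplicity. By Jensen's formula, $t\mapsto\Phi(tu)$ has at most $2e^2R^2|u|^2$ zeros in $|t|\le R$, for every $R>0$. Consequently

$$\sum_jZ_j(u)\le C|u|^3.$$

Put $\psi_j=\phi_j\exp(-g_{j,1}-g_{j,2})$. Hadamard's factorization theorem gives

$$\psi_j(tu)=\prod_\zeta\Big(1-\frac t\zeta\Big)\exp\Big(\frac t\zeta+\frac{t^2}{2\zeta^2}\Big).$$

Each factor has modulus at most $\exp(C|t/\zeta|^3)$, and $g_{j,d}(u)=-\frac1d\sum_\zeta\zeta^{-d}$ for $d\ge3$. Hence

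$$|\psi_j(u)|\le e^{C|u|^3},\qquad|g_{j,d}(u)|\le Z_j(u)^{d/3}\quad(d\ge3).\tag{6}$$

Let $\theta_j^3$ be the mean of $Z_j$ on the unit torus $|u_1|=\dots=|u_n|=1$. Then $\sum_j\theta_j^3\le Cn^{3/2}$. By Eq. (6) and concavity of the logarithm, the geometric mean of $|g_{j,d}|$ on the torus is at most $\theta_j^d$ for $d\ge3$.

Mahler's inequality [20] states that, for a polynomial of degree at most $d$ in each variable, the coefficient of $u^\nu$ has modulus at most $\prod_i\binom d{\nu_i}$ times this geometric mean. Moreover,

$$\sum_{|\nu|=d}\prod_i\binom d{\nu_i}\le\frac{d^dn^d}{d!}\le(en)^d.$$

So, for $d\ge3$, the coefficients of $g_{j,d}$ have total modulus at most $(en\theta_j)^d$.

**Weak factors.** Call $j$ *weak* if $\theta_j\le n^{-15}$, and *strong* otherwise. For large $n$ there are at most $n^{47}$ strong factors. Put $w=z-z_0$ and

$$g(z)=\sum_{j\ \rm weak}\ \sum_{d\ge4}g_{j,d}(w).$$

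The norm $\|\sum b_\nu z^\nu\|_*=\sum|b_\nu|(2\rho)^{|\nu|}$ is submultiplicative, and $\|w_i\|_*\le4\rho$. Thus

$$\|g\|_*\le\sum_{j\ \rm weak}\sum_{d\ge4}(11n^3\theta_j)^d\le Cn^{12}n^{-15}\sum_j\theta_j^3\le Cn^{-3/2}.\tag{7}$$

The logarithmic series of each weak factor converges for $|w_i|<4\rho$. On $B$ we therefore have $F=e^gF_0$, where

$$F_0(z)=F(z_0)\,e^{4\bar z_0\cdot w+Q(w)}\prod_{j\ \rm strong}\psi_j(w).$$

Here $Q$ consists of the linear and quadratic terms of $\log\Phi$ together with $\sum_{j\ \rm weak}g_{j,3}$. Its coefficients are bounded by a polynomial in $n$, by Cauchy's estimates and the bound above.

**Strong factors.** Write $\psi_j(w)=\Psi_j(U_jw)$, where $U_j$ has $r$ orthonormal rows. Equation (6) gives $|\Psi_j(y)|\le e^{C|y|^3}$. By Cauchy's estimates, the Taylor coefficients of $\Psi_j$ are bounded by a constant, and truncation at degree $D$ causes an error of at most $2^{-D}e^{Cn^6}$ on $|y|\le3\rho$. Taking $D=n^{54}$ in every strong factor changes $F_0$ by at most $e^{-n^{53}}$ on $B$.

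The truncated function is specified by polynomially many parameters: $F(z_0)$, $z_0$, the coefficients of $Q$, the entries of the $U_j$, and the retained Taylor coefficients. We have $|F(z_0)|\le e^{4\rho^2}$, and the other parameters are polynomially bounded. On these ranges, the function and its first derivatives in the parameters are at most $e^{{\rm poly}(n)}$, uniformly on $B$.

Round the parameters to a grid of spacing $e^{-{\rm poly}(n)}$. This produces a set $\mathcal G$ of $e^{{\rm poly}(n)}$ nonnegative functions, one of which is within $e^{-n^2}/4$ of $e^{-|z|^2}|F_0|^2$ on $B$.

**The remainder.** Let $H$ be the Taylor polynomial of $e^g$ of degree $n^5$, and put $h=|H|^2$. Let $\mathcal M$ consist of the monomials in $z/\rho$ and $\bar z/\rho$ of total degree at most $2n^5$.

By Eq. (7), the coefficients of $h-1$ in these monomials have total modulus at most $e^{2\|g\|_*}-1\le1/n$. Also $|e^g-H|\le2^{1-n^5}$ on $B$. Since $e^{-|z|^2}|F_0|^2\le2e^{n^4}$ there, we obtain $|L-Gh|\le e^{-n^2}$. ∎

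## Appendix B. Information gap in a single run

Fix $E>0$, and put $\bar n=E+n_{\rm th}$ and $\mu=\gamma_{\bar n}$ on $\mathbb C^m$.

**Lemma 4.** *There are laws $\mu_+,\mu_-,\omega$ of $x+\xi$, in each of which $x$ has density at most $2$ with respect to $\gamma_E$, such that $(\mu_++\mu_-)/2=\mu$ and the following holds. Let $I$ be the mutual information between a uniform sign $b$ and the output of a run on $\mu_b$. For some $\alpha>1$ and $0\le R_0<I$, every factorized likelihood satisfies*

$$\Big(\frac{L[\mu_+]^\alpha+L[\mu_-]^\alpha}2\Big)^{1/\alpha}\le e^{(1-1/\alpha)R_0}\,L[\omega].\tag{8}$$

*Proof.* Let $\mathcal F$ be the Hilbert space of entire functions on $\mathbb C^m$ with $\|F\|^2=L_F[\mu]<\infty$.

**Distance from factorized functions.** We first show that

$$\Gamma:=\inf\{\|V-F\|^2:F\in\mathcal F\text{ factorized}\}>0.$$

Otherwise, factorized functions $F^{(i)}$ converge to $V$, locally uniformly by Eq. (2). By Hurwitz's theorem in the variable $z_1$, they have zeros $\zeta^{(i)}\to\zeta=(-1,1,\dots,1)$.

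Some factor of $F^{(i)}$ vanishes at $\zeta^{(i)}$. Since $m>r$, that factor is constant along some unit direction $u^{(i)}$, so $F^{(i)}$ vanishes on the whole line $\zeta^{(i)}+\mathbb Cu^{(i)}$. Passing to a subsequence gives a unit vector $u$ with

$$\prod_j(\zeta_j+tu_j)=-1\quad\text{for all }t\in\mathbb C.$$

A product of polynomials is a nonzero constant only if each one is constant. Thus $u=0$, a contradiction.

**A quadratic inequality.** The next step makes quantitative the equality condition for quantum Fisher information [21]. Put $p=\|V\|^2\in(0,1)$, and define the bounded functional

$$v(F)=\frac{F(0)+\partial_1\cdots\partial_mF(0)}{\sqrt2}.$$

Consider the Hermitian forms

$$Q_1(F)={\rm Re}\,\langle F,\,v(F)V-pF\rangle,\qquad Q_2(F)=\|v(F)V-pF\|^2-\Gamma|v(F)|^2.$$

If $F$ is factorized and $\|F\|=1$, then

$$\|v(F)V-pF\|^2-Q_1(F)^2=\big\|v(F)V-(p+Q_1(F))F\big\|^2\ge\Gamma|v(F)|^2.$$

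Hence $Q_1(F)^2\le Q_2(F)$.

**Realization by classical waveforms.** For bounded real $f$, put $\langle f\rangle_F=\mathbb E[f(x)L_F(x+\xi)]$, with $x\sim\gamma_E$. We claim that these forms approximate every compact Hermitian form on $\mathcal F$ in operator norm. For $n_{\rm th}=0$ this is the known density of Toeplitz operators [22].

Let $k_z$ be the normalized reproducing kernel of $\mathcal F$, and let $f$ be continuous with compact support. Up to a fixed positive constant, the form $\langle f\rangle$ has operator $\int\tilde f(z)|k_z\rangle\langle k_z|\,dz$, where $\tilde f(z)=\mathbb E[f(x)\mid x+\xi=z]$. The function $\tilde f$ is a dilated Gaussian convolution of $f$, or $f$ itself if $n_{\rm th}=0$. It is integrable, so the operator is compact.

Suppose a self-adjoint trace-class operator $X$ annihilates all these operators. The function $\langle k_z,Xk_z\rangle$ is continuous and integrable, and its integral against every $\tilde f$ is zero. A Gaussian has no Fourier zeros, so this function vanishes. An analytic kernel is determined by its diagonal, so $X=0$. The Hahn–Banach theorem proves the claim.

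Each $Q_i$ is a finite-rank form plus a multiple of $\|F\|^2=\langle1\rangle_F$. For any $\eta>0$, we can therefore find bounded $f$ and $w$ whose forms are within $\eta$ of $Q_1$ and $Q_2$, respectively.

To find their means, consider $V$, the function $(1-z_1\cdots z_m)/\sqrt2$, and the monomials $z^\nu/\sqrt{\nu!}$ other than $1$ and $z_1\cdots z_m$. Their likelihoods sum to $1$. Also $v(V)=1$, and $v$ vanishes on all the others. The sum of $Q_1$ over this family is $0$, and the sum of $Q_2$ is $p(1-p)-\Gamma$. After adding constants of size $O(\eta)$ to $f$ and $w$, we have

$$\mathbb Ef=0,\qquad\mathbb Ew=p(1-p)-\Gamma+O(\eta),\qquad\langle f\rangle_F^2\le\langle w\rangle_F\tag{9}$$

for every factorized unit vector $F$. Since monomials are factorized, $\mathbb Ew\ge0$.

On the other hand, $Q_1(V)=p(1-p)$, so

$$J:=\frac{\langle f\rangle_V^2}{p(1-p)}=p(1-p)+O(\eta).$$

Fix $\eta$ so that $J>\mathbb Ew$. Then fix $\alpha>1$ with $J>\alpha^2\,\mathbb Ew$.

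**The laws.** For small $t>0$, put $\kappa=\alpha(\alpha-1)t^2/2$. Define $\mu_\pm$ and $\omega$ by giving $x$ the densities $1\pm tf$ and $(1+\kappa w)/(1+\kappa\mathbb Ew)$ with respect to $\gamma_E$. All three lie in $[1/2,2]$ for small $t$.

A run on $\mu_\pm$ outputs $1$ with probability $p\pm t\langle f\rangle_V$. Hence $I=t^2J/2+O(t^4)$, which exceeds $R_0:=\alpha^2t^2\,\mathbb Ew/2$ for small $t$.

For a factorized unit vector $F$, we have $L_F[\mu_\pm]=1\pm t\langle f\rangle_F$ and $|\langle f\rangle_F|\le\|f\|_\infty$. For small $t$, uniformly in $F$, the left side of Eq. (8) is

$$1+\tfrac12(\alpha-1)t^2\langle f\rangle_F^2+O(t^4\langle f\rangle_F^4)\le1+\kappa\langle f\rangle_F^2.$$

By Eq. (9), this is at most

$$1+\kappa\langle w\rangle_F=(1+\kappa\mathbb Ew)L_F[\omega]\le e^{(1-1/\alpha)R_0}L_F[\omega].$$

Scaling gives Eq. (8) for all factorized $F\in\mathcal F$. For $F\notin\mathcal F$, its right side is infinite. ∎

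## Appendix C. Amplification of the gap

We prove Lemma 3 by a one-sided form of soft covering [23]. Apply Lemma 4 with $E=\bar E/3$, and put $s=2\bar n+1$. It suffices to obtain error $3\varepsilon$ for each $\varepsilon<\min(1/10,E/s)$.

In this appendix $n=m\ell$, and $o(1)$ refers to $\ell\to\infty$. Fix $R_0<R_1<R_2<R_3<I$. For $b\in\{\pm\}^\ell$, write $\mu_b=\bigotimes_i\mu_{b_i}$, and let $\mathbb E_b$ denote the uniform average. Draw $K=\lceil e^{R_2\ell}\rceil$ independent uniform words $b^{(1)},\dots,b^{(K)}$, and set

$$\pi_0=\mu^{\otimes\ell},\qquad\pi_1=\frac{1-2\varepsilon}K\sum_{i=1}^K\mu_{b^{(i)}}+\varepsilon\,\omega^{\otimes\ell}+\varepsilon\,\gamma_s.$$

Both are laws of $x+\xi$ with Gaussian tails. Their signal energy is at most $2E+\varepsilon s\le\bar E$ per bin.

**Part (a).** Given output bits $o$, declare $\pi_1$ if $\Pr(o\mid b^{(i)})\ge e^{R_3\ell}\Pr(o\mid\pi_0)$ for some $i$. Under $\pi_0$, this has probability at most $Ke^{-R_3\ell}=o(1)$, by Markov's inequality.

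By the law of large numbers, the transmitted word passes the test with probability $1-o(1)$, averaged over the code. So, with probability $1-o(1)$ over the code, the error under $\pi_1$ is at most $3\varepsilon$.

**Part (b).** Put $A=e^{R_1\ell}$. For $G\in\mathcal G$, define

$$G_b=\min\big(G[\mu_b],\,A\,G[\pi_0]\big).$$

This variable lies in $[0,AG[\pi_0]]$ and has mean at most $G[\pi_0]$. The Chernoff bound shows that

$$\frac1K\sum_iG_{b^{(i)}}\ge\mathbb E_bG_b-\frac14G[\pi_0]\tag{10}$$

except with probability $e^{-K/(32A)}$. The ratio $K/A$ grows exponentially in $\ell$, while $\log|\mathcal G|$ grows polynomially. For large $\ell$ we can thus fix a code that satisfies part (a), and Eq. (10) for every $G$.

Let $L$ be a nonzero factorized likelihood and put $\Lambda=L[\pi_0]$. If $\Lambda\le\varepsilon L[\gamma_s]$ or $\Lambda\le\varepsilon L[\omega^{\otimes\ell}]$, then $\Lambda\le L[\pi_1]$ and we are done. Assume neither holds.

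Scale $L$ so that $L[\gamma_s]=(1+s)^{-n}$. Then $\Lambda\ge e^{-O(n)}$, and Eq. (2) gives $L\le e^{|z|^2/s}$. Since $\mu_b\le2^\ell\gamma_{\bar n}$,

$$\int_{B^c}L\,d\mu_b\le2^\ell4^ne^{-n^4/(4\bar n)}=o(\Lambda).$$

The function $G$ supplied by Lemma 2 therefore satisfies

$$G[\mu_b]=(1+o(1))L[\mu_b]+o(\Lambda),\tag{11}$$

uniformly in $b$ and $L$.

By Minkowski's inequality, Eq. (8) also holds for mixtures of factorized likelihoods. Applying it to one run at a time gives

$$\mathbb E_bL[\mu_b]^\alpha\le e^{(\alpha-1)R_0\ell}L[\omega^{\otimes\ell}]^\alpha\le e^{(\alpha-1)R_0\ell}(\Lambda/\varepsilon)^\alpha.$$

Using $\min(y,\tau)\ge y-y^\alpha\tau^{1-\alpha}$, we find

$$\mathbb E_b\min(L[\mu_b],A\Lambda)\ge\big(1-\varepsilon^{-\alpha}e^{-(\alpha-1)(R_1-R_0)\ell}\big)\Lambda=(1-o(1))\Lambda.$$

Equation (11) then gives $\mathbb E_bG_b\ge(1-o(1))\Lambda$. Combining Eqs. (10) and (11) yields

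$$\frac1K\sum_iL[\mu_{b^{(i)}}]\ge\Big(\frac34-o(1)\Big)\Lambda.$$

Since $1-2\varepsilon>4/5$, we have $L[\pi_1]\ge\Lambda/2$ once $\ell$ is large, with a threshold independent of $L$. ∎

## Appendix D. Few-photon signals and optimality

### Proof of Theorem 2(i)

Put $s=N/(2n)\le1/4$ and $K=\lfloor(n/N)^{N/4}/100\rfloor$. One class is $\gamma_s$. The other is the uniform law $\pi$ on $K$ codewords drawn independently from $\gamma_s$.

**The quantum measurement.** Under $\gamma_s$, the total photon number has mean $N/2$ and variance at most $N$. It falls below $N/4$ with probability at most $16/N$. By Markov's inequality, two conditions hold together with probability at least $1/2-1600/N$ over the codewords:

- The mean photon number under $\pi$ is at most $N$.
- Under $\pi$, fewer than $N/4$ photons arrive with probability at most $1/100$.

For each $j\ge N/4$, take the span of the $j$-photon components of the codeword states, and project onto the sum of these spans. The projection accepts $\pi$ with probability at least $99/100$. Under $\gamma_s$, each such photon-number sector is maximally mixed and has dimension $\binom{n+j-1}j\ge(n/N)^{N/4}$. The acceptance probability is then at most $1/100$.

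**The competitors.** We use a one-sided comparison of likelihoods, as in Ref. [24]. Let $\|\cdot\|_2$ be the norm of $L^2(\gamma_s)$. Put

$$q=4\log(40|\mathcal G||\mathcal M|),\qquad\eta=(q/K)^{1/4}.$$

In the stated range, $N\log(n/N)$ is at least $N\log N_0$, at least $\frac12N_0\log n$, and at most $n$. In particular, $\eta\le1$ for large $N_0$.

Let $G'$ equal $G$ where $G\le\|G\|_2/\eta$, and zero elsewhere. By Hoeffding's inequality, with probability at least $9/10$,

$$\big|(G'M)[\pi]-(G'M)[\gamma_s]\big|\le\eta\|G\|_2\quad\text{for all }G\in\mathcal G,\ M\in\mathcal M.$$

Fix codewords that satisfy this and the two earlier conditions. We also have $(G-G')[\gamma_s]\le\eta\|G\|_2$. For $h$ as in Lemma 2, it follows that

$$(Gh)[\pi]\ge(G'h)[\pi]\ge(Gh)[\gamma_s]-4\eta\|G\|_2.$$

Every factorized $L\le e^{|z|^2}$ therefore satisfies

$$L[\pi]\ge(L1_B)[\gamma_s]-8\eta\|L\|_2-10e^{-n^2}.\tag{12}$$

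To bound $\|L\|_2$ we use a special case of holomorphic hypercontractivity [25], which has a short proof. Let $z,w\sim\gamma_s$ be independent. The mean-value inequality gives

$$|F(z)|^4\le\mathbb E_w|F(z+w)F(z-w)|^2,$$

and $z+w$ and $z-w$ are independent with law $\gamma_{2s}$. Hence $\|L_F\|_2\le\int|F|^2d\gamma_{2s}$. For any factorized measurement,

$$\int\|L_y\|_2\,d\lambda\le\int e^{|z|^2}d\gamma_{2s}=(1-2s)^{-n}\le e^{2N}.$$

Apply Eq. (12) to $L_y/w_y$, with $w_y=2^nL_y[\gamma_1]$ as before. The total variation distance is

$$\int\big(L_y[\gamma_s]-L_y[\pi]\big)_+\,d\lambda\le\gamma_s(B^c)+8\eta e^{2N}+10\cdot2^ne^{-n^2}.$$

Here $\eta\le{\rm poly}(n)\,(N/n)^{N/16}$ and $\gamma_s(B^c)\le2^ne^{-n^4}$. By the bounds on $N\log(n/N)$ above, the right side is at most $(N/n)^{N/20}$ for large $N_0$. Lemma 1 completes the proof. ∎

### Proof of Theorem 2(ii) and optimality in Theorem 1

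Let $\varrho_\pm$ be $n$-mode states with mean photon number at most $N$ and $\|\varrho_+-\varrho_-\|_1\ge1$. Let $\Pi$ project onto at most $100N$ photons. Its rank is $D=\binom{n+\lfloor100N\rfloor}n$.

Markov's inequality and the gentle-measurement bound give $\|\varrho_\pm-\Pi\varrho_\pm\Pi\|_1\le1/5$. Thus $\|\Pi(\varrho_+-\varrho_-)\Pi\|_1\ge3/5$, and some Fock-basis matrix element of $\varrho_+-\varrho_-$ has modulus at least $3/(5D^2)$.

The corresponding matrix unit is a tensor product of single-mode matrix units. Each off-diagonal factor equals $(X+iY)/2$, with $X$ and $Y$ Hermitian of norm one. The matrix unit is therefore a combination of products of norm-one single-mode observables, with coefficients of total modulus one.

One of these products has expectations that differ by at least $3/(5D^2)$ between the classes. Measuring it mode by mode classifies the signal with $O(D^4)$ shots.

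In Theorem 2 we have $D=(n/N)^{O(N)}$. In Theorem 1 we may take $N=(\bar E+n_{\rm th})n$, which gives $D=e^{O(n)}$. ∎
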